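# A Short Proof of Adaptivity for Double Machine Learning with Regularized Riesz Representers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernozhukov, Newey and Robins (2018) estimate a linear functional of a regression by cross-fitting two Dantzig selectors. Their main theorem says that, in finite samples, the estimator is close to an oracle and is approximately Gaussian. We give a self-contained proof consisting of one Hölder bound, one second moment calculation, and the Berry–Esseen inequality. The shorter argument also proves more. The product of the two nuisance rates is replaced by the square of the faster rate, and the constant in the oracle bound is 4 for any number of folds. We also record the corrections that the printed statement needs.

**Keywords:** Double/De-biased Machine Learning, Regularized Riesz Representers, Dantzig Selector, Cross-Fitting

## 1. Introduction

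Let $W=(Y,X')'$ have law $P$, with $Y$ real and square integrable. Let $b=b(X)$ be a vector of $p$ square integrable functions of $X$, where $p$ may exceed the sample size. The regression of $Y$ on $X$ is approximated by $\gamma_0=b'\beta_0$, and the target is

$$\theta_0=\mathrm{E}\,m(X,\gamma_0)=\mathrm{E}\,m(X,b)'\beta_0 .$$

Here $m(x,\cdot)$ is linear, it acts on $b$ coordinate by coordinate, and $m(X,b)$ is integrable.

**Example 1 (Treatment Effects and Derivatives)** *With $X=(D,Z)$ and $D$ binary, $m(x,\gamma)=\gamma(1,z)-\gamma(0,z)$ gives the average treatment contrast. The choice $m(x,\gamma)=a'\nabla\gamma(x)$ gives an average derivative.*

Chernozhukov, Newey and Robins (2018), henceforth CNR, introduce a second linear approximation $b'\rho_0$, to the Riesz representer of the functional. They estimate $\beta_0$ and $\rho_0$ by Dantzig selectors. Their double machine learning (DML) estimator $\hat\theta$ is the average of

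$$S(\beta,\rho):=m(X,b)'\beta+\rho'b\,(Y-b'\beta)$$

over held-out observations, evaluated at the fitted coefficients. Theorem 1 of CNR bounds the distance from $\hat\theta$ to the sample mean of $S(\beta_0,\rho_0)$ and deduces a normal approximation. Our purpose is to prove that theorem more simply.

Write $h_1=\hat\beta-\beta_0$, $h_2=\hat\rho-\rho_0$ and $G=\mathrm{E}bb'$. The cost of estimating the coefficients is governed by the $2\times2$ matrix $(h_i'Gh_j)$. Its diagonal controls the variance, and its off-diagonal entry controls the bias. The usual proof first develops convergence rates for the diagonal and then multiplies them to reach the off-diagonal entry. But a Dantzig selector directly controls both factors on the right of

$$|h_i'Gh_j|\le\|Gh_i\|_\infty\|h_j\|_1,$$

so the whole matrix can be bounded at once. After that, the entire cross-fitting error can be treated as a single random variable.

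The argument compares with that of CNR as follows.

1. The displayed inequality does the work of their rate lemma with its fast and slow cases, of its corollary, and of the Cauchy–Schwarz bound on the bias.

2. It needs no lemma on derivatives of the score. CNR split a Taylor remainder into six terms per fold, three of which need tail bounds. We apply Markov's inequality once, after averaging the folds.

3. It bounds the mixed bias by $(r_1\wedge r_2)^2$ instead of $r_1r_2$, where $r_1,r_2$ are the two rates.

4. It yields a constant free of the number of folds $K$, as the theorem asserts. Foldwise tail bounds at the same confidence level lose a factor $\sqrt K$. That factor is absent from the proof in CNR because it normalizes a fold of size $n/K$ by $\sqrt{n-n/K}$.

5. It relies on the Dantzig constraints, so it does not cover arbitrary learners.

The closest later proofs are those of Chernozhukov, Newey and Singh. In revising CNR (2022; see the versions of arXiv:1802.08667), they retain the Taylor expansion and bound second moments of its terms on a good event, a truncation that we also use. Their general theorem (2023) treats the remainder term by term and takes the learning rates as inputs. It also assumes a bounded representer and a bounded conditional variance, which CNR do not. Recent compact treatments [Aradillas Fernández et al. (2026, Theorem 1); Yu (2026, Lemma C.1)] are asymptotic, and they assume the rate or bias bounds that have to be proved here.

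The individual tools are known, and our contribution is their arrangement. The feasibility argument for the Dantzig selector is standard [Candès and Tao (2007); Bickel et al. (2009)], and the two norm bounds it gives occur inside the proof of Lemma 1 of CNR. Bounding a bias by an $\ell_\infty$ norm times an $\ell_1$ norm is the basic device of the debiased lasso and of residual balancing [Zhang and Zhang (2014); van de Geer et al. (2014); Javanmard and Montanari (2014); Athey et al. (2018)]. Conditioning on the training sample and keeping the score difference whole is the usual sample-splitting argument [Schick (1986); Chernozhukov, Chetverikov et al. (2018)]. Moment bounds for an average over dependent folds appear in Bayle et al. (2020, Theorem 3).

**Notation.** The observations $W_1,\dots,W_n$ are i.i.d. with law $P$. For a function $f$ of $W$ and an index set $A$, put $Pf=\int f\,dP$, $\mathbb E_Af=|A|^{-1}\sum_{i\in A}f(W_i)$ and $\mathbb G_Af=|A|^{1/2}(\mathbb E_A-P)f$. The subscript $n$ refers to the full sample. We write $\|f\|_{P,q}$ for the $L^q(P)$ norm and $\mathrm{sd}(f)=\|f-Pf\|_{P,2}$. In these operations, any fitted coefficients inside $f$ are held fixed. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The standard normal distribution function is $\Phi$.

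## 2. The Estimator and Its Finite-Sample Behavior

### 2.1. The Two Dantzig Selectors

Fix an integer $K\ge2$ that divides $n$, and numbers $\ell_1,\ell_2,\ell_3\ge1$, $B\ge0$ and $\delta,\epsilon>0$. These, together with $P$ and $b$, may depend on $n$. Let $T\subset\mathbb R^p$ satisfy $\sup_{t\in T}\|t\|_1\le B$, and put

$$\bar\lambda:=(\ell_1B+\ell_2)/\sqrt n .$$

The regression and the representer have the moment functions

$$f_1(t):=Yb-bb't,\qquad f_2(t):=m(X,b)-bb't .$$

**Definition 1 (Population Coefficients)** *For $j=1,2$ and $0\le\lambda_{0j}\le\bar\lambda$, let $t_j$ minimize $\|t\|_1$ subject to $\|Pf_j(t)\|_\infty\le\lambda_{0j}$. Set $\beta_0=t_1$ and $\rho_0=t_2$.*

**Definition 2 (Fitted Coefficients)** *Let $A$ be a training set of size $n-n/K$. Choose $\lambda_{1j}\le\bar\lambda$ so that, for each $j$,*

$$\|(\mathbb E_A-P)f_j(t_j)\|_\infty\le\lambda_{1j}\tag{1}$$

*has probability at least $1-\epsilon$. Let $\hat t_{j,A}$ minimize $\|t\|_1$ over $t\in T$ subject to $\|\mathbb E_Af_j(t)\|_\infty\le\lambda_{0j}+\lambda_{1j}$. Set $\hat\beta_A=\hat t_{1,A}$ and $\hat\rho_A=\hat t_{2,A}$.*

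As in CNR, feasible programs are understood to have minimizers, selected measurably from the training data. An infeasible program returns a fixed point of $T$.

For $t\in T$, the restricted set and the effective dimension are

$$R(t):=\{h:\ t+h\in T,\ \|t+h\|_1\le\|t\|_1\},\qquad s(t):=\sup_{h\in R(t)\setminus\{0\}}\frac{\|h\|_1^2}{h'Gh}\in[0,\infty],$$

with $\sup\emptyset=0$. Thus $1/s(t)$ is the identifiability factor that CNR adopt from Chernozhukov, Chetverikov and Kato (2013).

### 2.2. The Cross-Fitted Estimator and the Oracle

**Definition 3 (DML and Oracle Estimators)** *Split $\{1,\dots,n\}$, independently of the data, into folds $I_1,\dots,I_K$ of equal size. Let $A_k$ be the complement of $I_k$. With $\psi_0:=\theta_0-S(\beta_0,\rho_0)$ and $\sigma:=\mathrm{sd}(\psi_0)$, define*

$$\hat\theta:=\frac1K\sum_{k=1}^K\mathbb E_{I_k}S(\hat\beta_{A_k},\hat\rho_{A_k}),\qquad \bar\theta:=\mathbb E_nS(\beta_0,\rho_0)=\theta_0-\mathbb E_n\psi_0 .$$

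### 2.3. Properties of the Estimator

Let $c$ and $C$ be positive constants. The first three conditions are those of CNR, without the continuity of the functional and the convexity of $T$, which we do not need. Remark 1 compares the fourth with theirs.

**R.1** *The vectors $\beta_0,\rho_0$ lie in $T$, and $\sqrt n(\lambda_{01}+\lambda_{02})B\le\delta$.*

**R.2** *For $|A|=n-n/K$, the following hold jointly with probability at least $1-\epsilon$:*

$$\|\mathbb G_Abb'\|_\infty\le\ell_1,\qquad\|\mathbb G_AYb\|_\infty\le\ell_2,\qquad\|\mathbb G_Am(X,b)\|_\infty\le\ell_2 .$$

**R.3** *We have $c\le\|\psi_0\|_{P,2}\le\|\psi_0\|_{P,3}\le C$. For all $u\in R(\beta_0)$ and $v\in R(\rho_0)$,*

$$\begin{aligned}
&\text{(a)}\quad \mathrm{sd}(f_2(\rho_0)'u)\le\ell_3\sqrt{u'Gu},\\
&\text{(b)}\quad \mathrm{sd}(f_1(\beta_0)'v)\le\ell_3\sqrt{v'Gv},\\
&\text{(c)}\quad \mathrm{sd}(u'bb'v)\le\ell_3\big(\sqrt{u'Gu}+\sqrt{v'Gv}\big).
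\end{aligned}$$

**R.4\*** *The rates $r_j:=4\big[\bar\lambda^2s(t_j)\wedge\bar\lambda B\big]^{1/2}$ satisfy*

$$\sqrt n\,(r_1\wedge r_2)^2+\ell_3(r_1+r_2)\le\delta .$$

**Theorem 1 (Oracle and Gaussian Approximation)** *Assume R.1–R.3 and R.4\*. For $\Delta\in(0,1)$, put $R_n:=4\delta/\Delta$ and $\Pi_n:=K(3\epsilon+\Delta^2)$. Then*

$$\mathrm P\big(\sqrt n\,|\hat\theta-\bar\theta|>R_n\big)\le\Pi_n,\tag{2}$$

*and, with $C_{\rm BE}$ the absolute constant in the Berry–Esseen inequality,*

$$\sup_{z\in\mathbb R}\Big|\mathrm P\big(\sqrt n(\hat\theta-\theta_0)/\sigma\le z\big)-\Phi(z)\Big|\le\frac{C_{\rm BE}(4C/c)^3}{\sqrt n}+\frac{R_n}{c}+\Pi_n.\tag{3}$$

These bounds imply both conclusions of CNR, whose failure probability $\sqrt2K(4\epsilon+\Delta^2)$ is larger. If $K,c,C$ are fixed and $\delta,\epsilon\to0$, the choice $\Delta=\delta^{1/3}$ gives asymptotic normality uniformly over the laws that satisfy the conditions.

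**Remark 1 (Relation to the Printed Statement)** We have corrected three sign misprints in CNR.

- Their oracle is printed as $\theta_0+\mathbb E_n\psi_0$. The minus sign appears in Chernozhukov, Newey and Singh (2022).
- Their R.3(a) has $m(X,b)+bb'\rho_0$. It is meant to control the derivative of the score, which their Lemma 2 computes as $-f_2(\rho_0)$.
- The constant term of the moment function in their Definition 4 must change sign to agree with their Definition 1.

The restriction $\lambda_{0j},\lambda_{1j}\le\bar\lambda$ is the tuning in their Corollary 1, on which their theorem rests.

Their condition R.4 is

$$\sqrt n\,\tilde r_1\tilde r_2+\ell_3(\tilde r_1+\tilde r_2)\le\delta,\qquad \tilde r_j:=4\big[\bar\lambda^2s(t_j)\wedge\bar\lambda B^2\big]^{1/2}.$$

For $B\ge1$, this implies R.4\*. For any $B>0$ we have $r_j^2\le\tilde r_j^2/(B\wedge1)$, so it implies R.4\* with $\delta/(B\wedge1)$ in place of $\delta$. CNR pass from their slow rate $8\bar\lambda B$ to $16\bar\lambda B^2$, which presupposes $B\ge1/2$. On that whole range, Theorem 1 gives their theorem with absolute constant 8. Without a lower bound on $B$ the printed theorem is false, as the next example shows. Theorem 1 itself holds for every $B$.

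**Example 2 (The Printed Rate When $B\to0$)** *Take $p=1$, $b\equiv n$, $m(x,\gamma)=\gamma(x)$, and $Y$ uniform on $\{0,2\}$. Set*

$$B=1/n,\quad T=[-B,B],\quad \ell_1=\ell_3=1,\quad \ell_2=2n^{3/2},\quad \lambda_{0j}=0,\quad \lambda_{1j}=2n.$$

*Then $\beta_0=\rho_0=1/n$, $\theta_0=1$, $\psi_0=1-Y$ and $2n\le\bar\lambda\le3n$. Conditions R.1 and R.3 hold, and the inequalities in (1) and R.2 hold surely. Since $\tilde r_j^2\le48/n$, the printed R.4 holds with $\delta=62/\sqrt n$. Yet zero is always feasible in both programs, so $\hat\theta=0$ and $\sqrt n(\hat\theta-\theta_0)/\sigma=-\sqrt n$.*

**Remark 2 (Gain in the Sparsity Condition)** Suppose $B\asymp1$ and $\ell_1\asymp\ell_2\asymp\sqrt{\log p}$. Let one coefficient vector have infinite effective dimension and the other have effective dimension $s$. The bias term in the printed R.4 vanishes when $s\ll\sqrt n/(\log p)^{3/2}$. The one in R.4\* vanishes when $s\ll\sqrt n/\log p$. Conditions that involve only the sparser nuisance function are known for other estimators and models [Javanmard and Montanari (2018); Bradic et al. (2019)].

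The same Hölder argument shows that most of R.3 can be dropped if the constant may depend on $K$. This supplement is not used in proving Theorem 1.

**Corollary 1 (One Variance Condition Suffices)** *Of R.3(a)–(c), retain only (a) if $r_1\ge r_2$, and only (b) otherwise. Keep all other assumptions of Theorem 1. Then (2) and (3) hold with $R_n=4\delta/\Delta+K\delta$.*

## 3. Proofs

The only outside result we use, apart from elementary inequalities, is that of Berry (1941) and Esseen (1942). It states that if $\xi_1,\dots,\xi_n$ are i.i.d. with mean zero and variance one, then

$$\sup_z\Big|\mathrm P\Big(n^{-1/2}\sum_{i}\xi_i\le z\Big)-\Phi(z)\Big|\le C_{\rm BE}\,\mathrm E|\xi_1|^3/\sqrt n .$$

The folds are independent of the data, so we treat them as fixed.

**Proof of Theorem 1. Step 1 (Hölder).** Let $\mathcal E_k$ be the event that the inequalities in R.2, and (1) for $j=1,2$, hold with $A=A_k$. It depends only on the observations in $A_k$, and $\mathrm P(\mathcal E_k^c)\le3\epsilon$. Work on this event, and write $\hat t_j=\hat t_{j,A}$ and $h_j=\hat t_j-t_j$. Since $|A|\ge n/2$,

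$$\sup_{t\in T}\|(\mathbb E_A-P)f_j(t)\|_\infty\le(\ell_1B+\ell_2)/\sqrt{|A|}\le\sqrt2\,\bar\lambda.\tag{4}$$

By (1), $t_j$ is feasible for the sample program, so $h_j\in R(t_j)$. The population constraint, the sample constraint and (4) give

$$\|Gh_j\|_\infty=\|Pf_j(t_j)-Pf_j(\hat t_j)\|_\infty\le\bar\lambda+2\bar\lambda+\sqrt2\,\bar\lambda\le5\bar\lambda .$$

We always have $\|h_j\|_1\le2B$. If $s(t_j)<\infty$, we also have $\|h_j\|_1^2\le s(t_j)\,h_j'Gh_j\le5\bar\lambda s(t_j)\|h_j\|_1$. Hence $\|h_j\|_1\le5[\bar\lambda s(t_j)\wedge B]$, and

$$|h_i'Gh_j|\le\|Gh_i\|_\infty\|h_j\|_1\le\tfrac{25}{16}r_j^2\le2r_j^2\qquad\text{for all }i,j\in\{1,2\}.\tag{5}$$

Because $G$ is symmetric, this includes $|h_1'Gh_2|\le2(r_1\wedge r_2)^2$.

**Step 2 (Second moment).** Put $D_k:=0$ off $\mathcal E_k$. On $\mathcal E_k$, put

$$D_k:=S(\hat t_1,\hat t_2)-S(t_1,t_2)=f_2(t_2)'h_1+f_1(t_1)'h_2-h_1'bb'h_2,\tag{6}$$

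where the equality follows by multiplying out $S$. By (5), Definition 1, R.1, R.3 and R.4\*,

$$\begin{aligned}
\sqrt n\,|PD_k|&\le2\sqrt n(\lambda_{01}+\lambda_{02})B+2\sqrt n\,(r_1\wedge r_2)^2\le4\delta,\\
\mathrm{sd}(D_k)&\le2\sqrt2\,\ell_3(r_1+r_2)\le2\sqrt2\,\delta .
\end{aligned}$$

Given the observations in $A_k$, the function $D_k$ is fixed and $\mathbb E_{I_k}D_k$ is an average of $n/K$ i.i.d. terms. Therefore, since $K\ge2$,

$$n\,\mathrm E(\mathbb E_{I_k}D_k)^2=\mathrm E\big[n(PD_k)^2+K\,\mathrm{sd}(D_k)^2\big]\le(16+8K)\delta^2\le16K\delta^2 .$$

By convexity of the square, the average $V:=K^{-1}\sum_k\sqrt n\,\mathbb E_{I_k}D_k$ also satisfies $\mathrm EV^2\le16K\delta^2$. Markov's inequality gives $\mathrm P(|V|>4\delta/\Delta)\le K\Delta^2$. Finally, $V=\sqrt n(\hat\theta-\bar\theta)$ on $\bigcap_k\mathcal E_k$, whose complement has probability at most $3K\epsilon$. This proves (2).

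**Step 3 (Berry–Esseen).** We may assume $R_n\le c$, since otherwise (3) is trivial. The score need not be centered, but $P\psi_0=-\rho_0'Pf_1(\beta_0)$, so R.1 gives $\sqrt n|P\psi_0|\le\delta\le R_n/4$. In particular, $\sigma\ge c-\delta\ge c/2$. Also $\|\psi_0-P\psi_0\|_{P,3}\le2C$. Thus the distribution function of $Z:=-\mathbb G_n\psi_0/\sigma$ is uniformly within $C_{\rm BE}(4C/c)^3/\sqrt n$ of $\Phi$.

By (2), with probability at least $1-\Pi_n$,

$$\big|\sqrt n(\hat\theta-\theta_0)/\sigma-Z\big|=\sqrt n\,|\hat\theta-\bar\theta-P\psi_0|/\sigma\le a:=5R_n/(2c).$$

Hence, for every $z$,

$$\mathrm P(Z\le z-a)-\Pi_n\le\mathrm P\big(\sqrt n(\hat\theta-\theta_0)/\sigma\le z\big)\le\mathrm P(Z\le z+a)+\Pi_n .$$

Since $\Phi'\le2/5$, we have $|\Phi(z\pm a)-\Phi(z)|\le R_n/c$, and (3) follows. ∎

**Proof of Corollary 1.** Identity (6) is symmetric in the indices 1 and 2, so suppose $r_1\ge r_2$. On $\mathcal E_k$, rewrite it as

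$$D_k=f_2(t_2)'h_1+f_1(\hat t_1)'h_2 .$$

Apply Step 2 to the first summand alone, which requires only R.3(a). Its contribution to $V$ exceeds $4\delta/\Delta$ in absolute value with probability at most $K\Delta^2$.

The second summand has a deterministic bound on $\bigcap_l\mathcal E_l$. Counting the weight of each observation shows that

$$\mathbb E_{I_k}=\mathbb E_{A_k}+\sum_{l\ne k}(\mathbb E_{A_l}-\mathbb E_{A_k}).$$

The sample constraint and (4) therefore give $\|\mathbb E_{I_k}f_1(\hat t_1)\|_\infty\le2\bar\lambda+2\sqrt2(K-1)\bar\lambda\le3K\bar\lambda$. With the bound on $\|h_2\|_1$ from Step 1,

$$\sqrt n\,|\mathbb E_{I_k}f_1(\hat t_1)'h_2|\le\tfrac{15}{16}K\sqrt n\,r_2^2\le K\delta .$$

Averaging over $k$ proves (2) with the new $R_n$. Step 3 does not use R.3(a)–(c) and applies unchanged. ∎
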